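\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\kl}{kl}

\title{An Optimal Black-Box Framework for Differentially Private\\ Continual Release on Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of turning a streaming approximation algorithm for a monotone, low-sensitivity statistic into an $(\eps,\delta)$-differentially private continual-release algorithm by a black-box transformation. For target multiplicative error $\gamma$, the transformation of Gogate, Tomashevsky, and Zhou runs the base algorithm at accuracy $\widetilde\Theta(\eps\gamma^2)$ and has additive error $\widetilde O(1/(\eps\gamma))$. Ours runs it at accuracy $\widetilde\Theta(\eps\gamma^{3/2})$ and has additive error $\widetilde O(1/(\eps\sqrt\gamma))$, the latter independent of the range of the statistic. It stores one copy of the base algorithm and $O(1)$ further words, and it remains private and accurate on adaptively chosen streams. We then prove that both bounds are optimal up to constant factors, including all logarithms, under pure as well as approximate privacy. The lower bound holds for long streams and small $\gamma$ and $\delta$. It applies even to transformations that have unlimited memory and call the base algorithm on polynomially many streams of their choice. Its main ingredient is a fingerprinting lemma for stopping times of monotone sequences.
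\end{abstract}

\section{Introduction}
A streaming algorithm reads updates $e_1,\dots,e_m$ and uses little memory to follow a statistic $F_t=F(e_1,\dots,e_t)$. Small memory usually forces an approximate answer. The typical guarantee is that $|\widehat F_t-F_t|\le\tau F_t+\kappa$ at all times, and the space typically grows polynomially in $1/\tau$.

\paragraph{Differential privacy and continual release.}
When the updates are personal data, the whole sequence of published estimates should be differentially private \cite{DNPR10,CSS11}. Gogate, Tomashevsky, and Zhou \cite{GTZ26} recently showed that for monotone statistics this can be arranged without opening up the streaming algorithm. For a statistic with sensitivity $\Delta$ and range $[0,M]$, $M\ge2$, their wrapper achieves multiplicative error $\gamma$ with additive error $\rho$ and base accuracy $\tau$ given by
\begin{equation}\label{eq:gtz}
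\rho=O\!\left(\frac{(\Delta+\kappa)\log M}{\eps\gamma}\log\frac{m\log M}{\gamma\delta}+1\right),
\qquad
\frac1\tau=O\!\left(\frac{\log M}{\eps\gamma^2}\log\frac{m\log M}{\gamma\delta}\right).
\end{equation}
The first quantity is what privacy costs in accuracy, and the second governs what it costs in space. This leads to the question we study.
\begin{quote}
\emph{What is the least additive error that a black-box transformation can achieve, and how accurate does its base algorithm have to be?}
\end{quote}

\subsection{Main Result}
One function answers both parts of the question. For a failure probability $\beta$, define
\begin{equation}\label{eq:Lambda}
\Phi(n):=\min\Big\{n,\sqrt{n\log\tfrac{40}{\delta}}\Big\},\quad
\Lambda(n):=\frac{\Phi(n)\log(8m)+\log\frac2\beta}{\eps},\quad
N:=\Big\lceil\frac5\gamma\log\Big(2+\frac{\gamma M}{\rho}\Big)\Big\rceil,
\end{equation}
with $\Phi(n)=n$ when $\delta=0$. Here $N$ is the number of output levels. Section~\ref{sec:prelim} defines the remaining terms.

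\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ for which the following holds. Let $F$ be a monotone statistic with sensitivity $\Delta$ and range $[0,M]$, and let $\cA$ be a tunable continual approximation algorithm for $F$ with space $S_\cA(m,\tau,\kappa,\delta_\cA)$. Let $\gamma,\eps\in(0,1]$, $\beta\in(0,1)$, $\delta\in[0,\beta]$, and $\kappa\ge0$. For every $\rho>0$ with
\[
\rho\ge C(\Delta+\kappa)\Lambda(1/\gamma),
\]
there is a mechanism with these guarantees, even on adaptively chosen streams.
\begin{enumerate}
\item \textbf{Privacy.} It is $(\eps,\delta)$-differentially private.
\item \textbf{Accuracy.} It is $(\gamma,\rho,\beta)$-continually accurate.
\item \textbf{Space.} It uses
\[
S_\cA\Big(m,\frac{\gamma}{C\Lambda(N)},\kappa,\delta_\cA\Big)+O(1)
\]
words, where $\delta_\cA=\delta/20$ if $\delta>0$, and $\delta_\cA=\eps\beta/\big(44\binom{m+N}{N}\big)$ if $\delta=0$.
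\end{enumerate}
\end{theorem}

Taking $\beta=\delta$ and the least admissible $\rho\ge1$ gives bounds that are never worse than \eqref{eq:gtz}, up to constants. The factor $\log M$ disappears from $\rho$, and for $\delta>0$ the exponent of $1/\gamma$ drops by $1/2$ in both $\rho$ and $1/\tau$. Our second theorem shows that only the constants can be improved further.

\begin{theorem}\label{thm:lower}
For every integer $c\ge1$ there are constants $\gamma_0,c_0>0$ for which the following holds. Suppose that $0<\gamma\le\gamma_0$, $2/m\le\eps\le1$, $0<\beta\le1/3$, $0\le\delta\le\min\{\beta,\eps^2/N\}$, and
\[
0<\Delta\le\rho,\qquad 2\rho/\gamma\le\min\{M,\Delta m^{1/8}\},\qquad M\le\Delta m^c .
\]
If a black-box transformation makes at most $m^c$ calls to a base algorithm of accuracy $(\tau,\kappa)$, and is $(\eps,\delta)$-differentially private and $(\gamma,\rho,\beta)$-continually accurate, then
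\[
\rho\ge c_0(\Delta+\kappa)\Lambda(1/\gamma)
\qquad\text{and}\qquad
\tau\le\frac{\gamma}{c_0\Lambda(N)}.
\]
\end{theorem}

The conditions on $\rho$ and $M$ say that the range is polynomially bounded and that multiplicative error takes over well before the stream ends. The bound on $\rho$ holds even if the base algorithm is exact. Theorem~\ref{thm:lower} concerns black-box transformations (Definition~\ref{def:bb}), so it does not exclude better algorithms for a particular statistic. We have not optimized the constants in either theorem.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Bounds up to constants for $\Delta=1$ and $\kappa=0$. In \cite{GTZ26}, $\beta=\delta$.}
\begin{tabular}{lll}
\toprule
 & $\eps\rho$ & $\eps\gamma/\tau$\\
\midrule
\cite{GTZ26} & $\frac{\log M}{\gamma}\log\frac{m\log M}{\gamma\delta}$ & $\frac{\log M}{\gamma}\log\frac{m\log M}{\gamma\delta}$\\
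\cite{LWY26} (MaxSum, MinSum) & $\Phi(1/\gamma)\log\frac m\beta$ & uses exact values\\
Theorem~\ref{thm:upper} (upper bound) & $\Phi(1/\gamma)\log m+\log\frac1\beta$ & $\Phi(N)\log m+\log\frac1\beta$\\
Theorem~\ref{thm:lower} (lower bound) & $\Phi(1/\gamma)\log m+\log\frac1\beta$ & $\Phi(N)\log m+\log\frac1\beta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Applications}
Theorem~\ref{thm:upper} asks no more of $F$ and $\cA$ than the main theorem of \cite{GTZ26}, so it can replace that theorem in each of its applications. For distinct elements and for $L_p$ norms with $p\in[1,2]$, the space falls from $\widetilde O(\eps^{-2}\gamma^{-4})$ to $\widetilde O(\eps^{-2}\gamma^{-3})$. Section~\ref{sec:apps} states these bounds together with one for longest increasing subsequence.

\subsection{Framework Overview}
As in \cite{FHO21,GTZ26}, the mechanism climbs a geometric ladder of thresholds and publishes its current rung. Only the next rung is ever tested.

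\paragraph{Approximation sensitivity.}
Measured against the width of the $j$th gap in the ladder, the sensitivity of the estimate has two parts. One is about $\tau/\gamma$ at all $N$ levels. The other starts at about $(\Delta+\kappa)/\rho$ and decays geometrically, so it is felt on about $1/\gamma$ levels. Composing these parts separately produces $\Lambda(N)$ and $\Lambda(1/\gamma)$.

\paragraph{Accuracy.}
Our threshold tests never fire below their gap and always fire above it, unless one noise variable shared by all levels is unusually large. Thus $\log(1/\beta)$ is paid only once.

\paragraph{Adaptive streams.}
The transcript has nearly the same distribution for any two valid sequences of estimates. The exact values form one such sequence, and they do not depend on the coins of $\cA$. An adversary therefore learns too little about these coins to make $\cA$ fail.

\paragraph{Lower bound.}
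We first show that reading the stream and making polynomially many calls is no more useful than seeing only the current estimate. We then let the estimate cross each gap in $\Theta(\log m)$ stages, with geometrically shrinking durations and random increments. A stopping rule rarely stops in a stage whose increment is zero, because it cannot see that stage begin. This forces the stopping time to correlate with a small perturbation hidden in the increments. Summed over the gaps, the correlation violates privacy.

\subsection{Related Work}
\paragraph{Geometric thresholding for monotone statistics.}
Fichtenberger, Henzinger, and Ost \cite{FHO21} combined sparse vector with geometric thresholds for exactly computed monotone functions. Li, Wang, and Ye \cite{LWY26} obtained the range-independent error in the table, for adaptive streams as well. Geometrically decaying privacy budgets appear in their work, and we use that idea. Their lower bounds apply to all algorithms for MaxSum and MinSum and are tight up to polylogarithmic factors. Ours are restricted to black-box algorithms, are tight up to constants, and also cover $\tau$.

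\paragraph{Black-box privatization of approximation algorithms.}
Blocki et al.\ \cite{BGMZ23} privatized a single output of a tunable algorithm. The closest work to ours is \cite{GTZ26}, from which we take the setting, the clipping of the estimate at each level, and the conversion to pure privacy. Cohen, Gribelyuk, Manurangsi, and Stemmer \cite{CGMS26} study private and robust turnstile algorithms. They also describe one for monotone insertion-only statistics, which switches among $O(\gamma^{-1}\log m)$ sketches as in \cite{BJWY22}. Using privacy to hide the coins of a sketch goes back to Hassidim et al.\ \cite{HKM20}, who aggregate many copies. We need one copy.

\paragraph{Sparse vector with high confidence.}
Cohen et al.\ \cite{CLN23} gave a sparse vector mechanism in which $\log(1/\beta)$ enters additively, so this form of bound is not new. We give a direct construction that handles unequal sensitivities and both kinds of privacy. It draws on bounded noise \cite{DK22}, on sharing threshold noise among tests \cite{LSL17}, and on composition through moment generating functions \cite{BS16}.

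\paragraph{Lower bounds.}
Cohen et al.\ \cite{CLN24} used shrinking time intervals to prove an $\Omega(\log m)$ bound for monitoring one threshold, and our stages are inspired by their argument. Fingerprinting \cite{BUV14} gives an $\Omega(\sqrt k\log d)$ bound for selecting $k$ out of $d$ queries \cite{SU17}, but the query values in that instance are not monotone. We obtain the product of the two factors on monotone sequences. We also use sequential embedding \cite{JRSS23} and the group-privacy route to $\log(1/\delta)$ \cite{SU15}. Hiding a few records from oracle calls is an idea from query lower bounds for one-shot privacy wrappers \cite{LRSS25,SS25}.

\section{Preliminaries}\label{sec:prelim}
A stream is $D=(e_1,\dots,e_m)\in(\mathcal U\cup\{\bot\})^m$, where $\bot$ is an empty update, and $F_t(D):=F(e_1,\dots,e_t)$. Streams are \emph{neighboring} if one results from the other by replacing one entry with $\bot$. Logarithms are natural, $x_+:=\max\{x,0\}$, and $\clip(x):=\min\{1,x_+\}$. We write $\kl(p\|p')$ for the Kullback--Leibler divergence between Bernoulli distributions. The notations $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $m,M,1/\eps,1/\gamma,1/\beta$ and, when $\delta>0$, in $1/\delta$.

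\begin{definition}[Monotonicity and sensitivity]
$F$ is \emph{monotone} if $F_t(D)$ is nondecreasing in $t$ for every $D$. It has \emph{sensitivity} $\Delta$ if $|F_t(D)-F_t(D')|\le\Delta$ for all $t$ and all neighboring $D,D'$.
\end{definition}

\begin{definition}[Continual accuracy]
Outputs $Y_1,\dots,Y_m$ are \emph{$(\gamma,\rho,\beta)$-continually accurate} if, with probability at least $1-\beta$, we have $|Y_t-F_t(D)|\le\gamma F_t(D)+\rho$ for all $t$. An algorithm $\cA$ is a \emph{tunable continual approximation algorithm} if, given $(\tau,\kappa,\delta_\cA)$, it is $(\tau,\kappa,\delta_\cA)$-continually accurate on every stream fixed in advance.
\end{definition}

\begin{definition}[Continual release differential privacy]
Write $P\approx_{\eps,\delta}Q$ if $P(\cE)\le e^\eps Q(\cE)+\delta$ and $Q(\cE)\le e^\eps P(\cE)+\delta$ for all events $\cE$. A mechanism is \emph{$(\eps,\delta)$-differentially private} if the laws of its transcripts $(Y_1,\dots,Y_m)$ on any two neighboring streams satisfy this relation.
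\end{definition}

\paragraph{Adaptive streams.}
We use the model of \cite{JRSS23}. After seeing the outputs $y_{<t}$, an adversary chooses the $t$th entries of two streams $D^0(y)$ and $D^1(y)$, which must be equal or neighboring. The mechanism reads $D^b(y)$ for a fixed bit $b$. Privacy requires that the adversary's views for $b=0$ and $b=1$ satisfy $\approx_{\eps,\delta}$, and accuracy refers to the stream that was read. By conditioning on its coins, we may assume that the adversary is deterministic.

\begin{definition}[Black-box transformation]\label{def:bb}
A \emph{black-box transformation} is an online randomized algorithm $\cW$ that knows all numerical parameters and reads a stream over $\mathcal U=[0,1]$. It learns about $F$ only through \emph{calls}. A call submits any stream $S$ of length at most $m$ and receives a number $\cA(S)$. The base algorithm has \emph{accuracy $(\tau,\kappa)$} if $|\cA(S)-F(S)|\le\tau F(S)+\kappa$ for all $S$. The privacy and accuracy of $\cW$ must hold on streams fixed in advance, for every monotone $F$ with sensitivity $\Delta$ and range $[0,M]$ and every deterministic $\cA$ of this accuracy.
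\end{definition}

The wrapper of \cite{GTZ26} and ours both fit this definition, with one call per prefix.

\paragraph{Space model.}
As in \cite{GTZ26}, the wrapper runs on a real RAM and its space is counted in words.

\section{Framework and Analysis}\label{sec:framework}
Fix parameters as in Theorem~\ref{thm:upper}, and put
\[
C:=36000,\qquad \tau:=\frac{\gamma}{C\Lambda(N)},\qquad K:=2\log(8m)\ge4,\qquad \ell:=\log\frac{40}\delta\in[1,\infty].
\]
Since $\Lambda(n)\ge1$ for $n\ge1$, we have $\tau\le\gamma/4$ and $\kappa\le\rho/4$.

\paragraph{Thresholds and clipped queries.}
Let $T_0:=0$, and for $j=1,\dots,N$ let
\[
w_j:=\frac{\rho+\gamma T_{j-1}}4=\frac\rho4\Big(1+\frac\gamma4\Big)^{j-1},\qquad T_j:=T_{j-1}+w_j .
\]
Then $T_N=\frac\rho\gamma\big((1+\gamma/4)^N-1\big)\ge M$, because $\log(1+\gamma/4)\ge\gamma/5$. Level $j$ sees an estimate $x$ through the query $q_j(x)$, whose sensitivity we will bound by $s_j$:
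\begin{equation}\label{eq:sj}
q_j(x):=\clip\Big(\frac{x-T_{j-1}}{w_j}\Big),\qquad
s_j:=\frac{15}{C\Lambda(N)}+\frac{15\,(1+\gamma/4)^{1-j}}{C\Lambda(1/\gamma)} .
\end{equation}

\paragraph{Firing probabilities.}
For a query $q$ and a margin $z\ge0$, define
\[
h(q,z):=\min\{1,4u\}^2\sech^2(Kv),\qquad\text{where } u:=\big(q-\tfrac14+z\big)_+,\quad v:=\big(\tfrac34-q+z\big)_+ .
\]
Always $u+v\ge1/2$. If $z\le1/4$, then $h(0,z)=0$ and $h(1,z)=1$.

\begin{algorithm}[H]
\caption{\textsc{PrivateLadder}}
\begin{algorithmic}[1]
\State Draw $\xi\ge0$ with density $\frac\eps2e^{-\eps\xi/2}$, set $k\gets0$, and start $\cA$ with parameters $(\tau,\kappa,\delta_\cA)$
\For{$t=1,\dots,m$}
  \State Pass $e_t$ to $\cA$ and read its estimate $\widehat F_t$
  \While{$k<N$ and a fresh coin of bias $h\big(q_{k+1}(\widehat F_t),\,s_{k+1}\xi\big)$ shows heads}
    \State $k\gets k+1$ \Comment{level $k$ \emph{fires}}
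  \EndWhile
  \State Output $Y_t\gets T_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Valid feeds.}
Fix a deterministic adversary. A \emph{feed} is a deterministic rule that supplies a number $x_t$, depending on $y_{<t}$, in place of $\widehat F_t$. It is \emph{valid for $b$} if $|x_t-F_t(D^b(y))|\le\tau F_t(D^b(y))+\kappa$ for all $y$ and $t$. We first analyze valid feeds and return to $\cA$ in Section~\ref{sec:main}.

\subsection{Privacy}
We bound the sensitivity of the queries, and then the privacy loss of one coin, of one level, and of the whole ladder.

\begin{lemma}[Clipped sensitivity]\label{lem:sens}
Let $f,f'\ge0$ satisfy $|f-f'|\le\Delta$. If $|x-f|\le\tau f+\kappa$ and $|x'-f'|\le\tau f'+\kappa$, then $|q_j(x)-q_j(x')|\le s_j$ for every $j$.
\end{lemma}
\begin{proof}
Say $x\ge x'$. If $x'\ge T_j$, both queries equal $1$. Otherwise $f'\le(T_j+\kappa)/(1-\tau)$, and $\tau\le1/4$ gives
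\[
x-x'\le2\tau f'+(1+\tau)\Delta+2\kappa\le3(\tau T_j+\Delta+\kappa).
\]
Divide by $w_j$ and use $T_j/w_j\le1+4/\gamma\le5/\gamma$. The result is at most
$15\tau/\gamma+12(\Delta+\kappa)(1+\gamma/4)^{1-j}/\rho\le s_j$.
\end{proof}

\begin{lemma}[One coin]\label{lem:coin}
Let $z\ge0$, $|q-q'|\le s$, and $\eta:=4Ks\le1$. Then $h:=h(q,z)$ and $h':=h(q',z+s)$ satisfy
\[
h\le e^\eta h',\qquad 1-h\le e^{\eta/m}(1-h'),\qquad \kl(h\|h')\le2\eta^2\big(h+\tfrac1m\big).
\]
\end{lemma}
\begin{proof}
The values $u',v'$ defining $h'$ satisfy $u\le u'\le u+2s$ and $v\le v'\le v+2s$. The first claim follows from $\sech(x+d)\ge e^{-d}\sech x$ for $d\ge0$. Put
\[
A:=\big(\sqrt h-\sqrt{h'}\big)^2+\big(\sqrt{1-h}-\sqrt{1-h'}\big)^2 .
\]

Suppose $u\ge1/4$. Then $h=\sech^2(Kv)$ and $h'=\sech^2(Kv')\le h$, which gives the second claim. The curve $x\mapsto(\sech x,\tanh x)$ has speed $\sech x$, so $A\le(2Ks)^2\sech^2(Kv)=\eta^2h/4$.

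Suppose $u<1/4$. Then $v>1/4$, so both $h$ and $h'$ are at most $\psi:=\sech^2(Kv)\le4e^{-K/2}=1/(2m)$. We have $\sqrt{h'}-\sqrt h\le8s\sqrt\psi\le\frac\eta2\sqrt\psi$, and the first claim gives $\sqrt h-\sqrt{h'}\le\frac\eta2\sqrt\psi$. Hence $h'-h\le\eta\psi\le\frac\eta m(1-h')$, which gives the second claim. Since $h,h'\le1/2$, the second term of $A$ is at most the first, so $A\le\eta^2\psi/2\le\eta^2/(4m)$.

Finally, the divergence is at most the $\chi^2$-divergence. Each outcome has probabilities $p,p'$ with $p\le ep'$, and if $p'>0$ then
$(p-p')^2/p'\le(1+\sqrt e)^2(\sqrt p-\sqrt{p'})^2$. Thus $\kl(h\|h')\le8A$.
\end{proof}

\begin{lemma}[One level]\label{lem:level}
Take two fixed query sequences of the same length, at most $m$, that differ by at most $s$ in each entry, and let $\eta:=4Ks\le1$. Let $P$ be the law of the position of the first heads (possibly none) on the first sequence with margin $z$. Let $Q$ be this law on the second sequence with margin $z+s$. Under $P$, the privacy loss $\cL:=\log(P/Q)$ satisfies
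\[
\cL\le2\eta,\qquad \E e^{a\cL}\le e^{12a^2\eta^2}\quad\text{for all }a\ge1 .
\]
\end{lemma}
\begin{proof}
An outcome consists of at most $m$ tails and at most one heads, so $\cL\le2\eta$ by Lemma~\ref{lem:coin}. Let $\pi_i$ be the probability under $P$ that the $i$th coin is tossed, and let $h_i$ be its bias. Since $\sum_i\pi_ih_i\le1$, the chain rule gives
\[
\E\cL\le\sum_i\pi_i\cdot2\eta^2\big(h_i+\tfrac1m\big)\le4\eta^2 .
\]
If $2a\eta>1$, then $\E e^{a\cL}\le e^{2a\eta}\le e^{4a^2\eta^2}$. Otherwise $\cL\le1/a$, and we use the inequality
\[
e^{ax}-1-ax\le2a^2(e^{-x}-1+x)\qquad(x\le1/a).
\]
For $x\le0$ it holds because $e^{ax}-1-ax\le a^2x^2/2$ and $e^{-x}-1+x\ge x^2/2$. For $0\le x\le1/a$ the corresponding bounds are $(e-2)a^2x^2$ and $x^2/e$, and $e(e-2)<2$. As $\E e^{-\cL}\le1$, we conclude that $\E e^{a\cL}\le1+(a+2a^2)\E\cL\le1+12a^2\eta^2$.
\end{proof}

\begin{theorem}[Privacy on valid feeds]\label{thm:feeds}
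Let $P$ and $Q$ be the laws of the transcript under two valid feeds, for the same bit or for different bits. Then $P\approx_{\eps,\delta/20}Q$.
\end{theorem}
\begin{proof}
Put $\eta_j:=4Ks_j$. Let $I_1$ contain the levels at which the first term of $s_j$ in \eqref{eq:sj} is the larger one, and let $I_2$ contain the rest. We have $K\Phi(n)\le2\eps\Lambda(n)$. The numbers $(1+\gamma/4)^{1-j}$ sum to at most $5/\gamma$, and so do their squares. Therefore
\begin{equation}\label{eq:budget}
\min\Big\{\sum_{j\in I}\eta_j,\ \Big(\ell\sum_{j\in I}\eta_j^2\Big)^{1/2}\Big\}\le\frac\eps{30}
\qquad\text{for }I\in\{I_1,I_2\}.
\end{equation}
Indeed, the left side is at most $120K\Phi(N)/(C\Lambda(N))\le240\eps/C$ for $I_1$, and at most $600K\Phi(1/\gamma)/(C\Lambda(1/\gamma))\le1200\eps/C$ for $I_2$. In particular, every $\eta_j\le1$.

Compare $P_\xi$, the first law given the noise value $\xi$, with $Q_{\xi+1}$. A transcript is equivalent to the list of firing times, so the privacy loss is a sum $\sum_j\cL_j$ over levels. Given the firing times of the earlier levels, the queries that level $j$ receives until it fires are fixed under both feeds. There are at most $m$ of them, and they differ by at most $s_j$ by Lemma~\ref{lem:sens}. The two margins are $s_j\xi$ and $s_j\xi+s_j$. Hence Lemma~\ref{lem:level} applies to $\cL_j$ conditionally on the earlier levels. A level that is never tested has $\cL_j=0$.

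Fix $I\in\{I_1,I_2\}$. If the first term attains the minimum in \eqref{eq:budget}, as it does when $\delta=0$, then $\sum_{j\in I}\cL_j\le\eps/15$ always. Otherwise, Markov's inequality with $a=8\ell/\eps$ gives
\[
P_\xi\Big(\sum_{j\in I}\cL_j>\frac\eps4\Big)\le\exp\Big(\frac{12\cdot64}{900}\ell-2\ell\Big)\le e^{-\ell}=\frac\delta{40}.
\]
So the total loss exceeds $\eps/2$ with probability at most $\delta/20$, and $P_\xi(\cE)\le e^{\eps/2}Q_{\xi+1}(\cE)+\delta/20$ for every event $\cE$. The noise density at $\xi$ is $e^{\eps/2}$ times the density at $\xi+1$. Integrating gives $P(\cE)\le e^\eps Q(\cE)+\delta/20$, and the two feeds play symmetric roles.
\end{proof}

\subsection{Accuracy}
\begin{theorem}[Accuracy on valid feeds]\label{thm:acc}
Under a valid feed, the outputs are $(\gamma,\rho,\beta/2)$-continually accurate.
\end{theorem}
\begin{proof}
With probability $1-\beta/2$ we have $\xi\le\frac2\eps\log\frac2\beta$. Then $s_j\xi\le60/C\le1/4$ for all $j$. On this event, a test of level $j$ never fires when $x_t\le T_{j-1}$ and always fires when $x_t\ge T_j$.

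Let $Y_t=T_k$. The upper bound on $Y_t$ is trivial if $k=0$. If $k\ge1$, some estimate up to time $t$ exceeded $T_{k-1}$, so $T_{k-1}\le(1+\tau)F_t+\kappa$ by monotonicity. Thus
\[
Y_t=(1+\gamma/4)T_{k-1}+\rho/4\le(1+\gamma)F_t+\rho .
\]
The lower bound is trivial if $k=N$, since $T_N\ge M$. If $k<N$, level $k+1$ was tested at time $t$ and did not fire. Hence
\[
(1-\tau)F_t-\kappa\le x_t<T_{k+1}=(1+\gamma/4)Y_t+\rho/4,
\]
which gives $Y_t\ge(1-\gamma)F_t-\rho$.
\end{proof}

\subsection{Main Result}\label{sec:main}
The estimates of $\cA$ need not form a valid feed, and $\cA$ promises nothing on adaptive streams. The next theorem removes both difficulties.

\begin{theorem}\label{thm:main}
Let $\zeta:=e^\eps\delta_\cA+\delta/20$. On adaptively chosen streams, \textsc{PrivateLadder} is $\big(\eps,\delta/20+(1+e^\eps)\zeta\big)$-differentially private and $(\gamma,\rho,\beta/2+\zeta)$-continually accurate. It uses $S_\cA(m,\tau,\kappa,\delta_\cA)+O(1)$ words.
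\end{theorem}
\begin{proof}
Fix a bit $b$ and the coins $\omega$ of $\cA$. Let $P^b_\omega$ be the law of the real transcript. Let $\bar P^b_\omega$ be the law when each estimate is first projected onto $[(1-\tau)F_t-\kappa,(1+\tau)F_t+\kappa]$. Let $P^b_*$ be the law when the exact values $F_t$ are supplied. The last two feeds are valid, and $P^b_*$ does not depend on $\omega$.

Let $B_\omega$ be the set of transcripts $y$ such that $\cA$, with coins $\omega$, is inaccurate at some time on $D^b(y)$. The laws $P^b_\omega$ and $\bar P^b_\omega$ give the same probability to each $y\notin B_\omega$. By Theorem~\ref{thm:feeds}, their total variation distance is at most
\[
\bar P^b_\omega(B_\omega)\le e^\eps P^b_*(B_\omega)+\delta/20 .
\]
For each $y$ the stream $D^b(y)$ is fixed, so $\Pr_\omega[y\in B_\omega]\le\delta_\cA$. Therefore $\E_\omega P^b_*(B_\omega)\le\delta_\cA$, and the real law $\E_\omega P^b_\omega$ is within total variation distance $\zeta$ of $\E_\omega\bar P^b_\omega$.

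Theorem~\ref{thm:feeds} gives $\E_\omega\bar P^0_\omega\approx_{\eps,\delta/20}\E_\omega\bar P^1_\omega$, and Theorem~\ref{thm:acc} gives the accuracy of both laws. Passing to the real laws proves the first two claims. Apart from $\cA$ and the parameters, the mechanism stores only $\xi$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\delta>0$, then $\delta_\cA=\delta/20$ gives $\zeta\le(1+e)\delta/20\le\beta/2$ and $\delta/20+(1+e)\zeta\le\delta$. Appendix~\ref{app:pure} treats $\delta=0$.
\end{proof}

\section{Optimality of the Framework}\label{sec:lower}
Let $\cW$ and the parameters satisfy the hypotheses of Theorem~\ref{thm:lower}. Implied constants in this section depend only on $c$. The hypotheses give $1/\gamma\le m^{1/8}$ and $\gamma M/\rho\le m^c$. For small enough $\gamma_0$, it follows that $m$ is large and that $N\le m^{1/4}$.

\subsection{From Streams to Sequences}
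Put $m_0:=\lceil m/2\rceil$, $m_1:=\lfloor m/2\rfloor$, $M':=\min\{M,\Delta m^{1/4}\}$, and $G:=4c+5$. A \emph{profile} is a sequence $0=x_0\le x_1\le\dots\le x_{m_1}\le M'$ with increments at most $\Delta$. For an integer $k\ge1$, write $x'\preceq_kx$ if
\[
x'_t\le x_t\le x'_t+k\big(\Delta/2+\kappa+\tau x'_t\big)\qquad\text{for all }t .
\]

\begin{lemma}[Reduction to profiles]\label{lem:reduction}
There is an online randomized algorithm $\cT$ that reads a profile $x$, outputs $y_1,\dots,y_{m_1}$, and has the following properties.
\begin{enumerate}
\item With probability at least $1-\beta$, we have $|y_t-x_t|\le\gamma x_t+\rho$ for all $t$.
\item If $x'\preceq_kx$, then $\Pr[\cT(x)\in\cE]\le e^{Gk\eps}\big(\Pr[\cT(x')\in\cE]+\delta/\eps\big)$ for every event $\cE$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=(e_1,\dots,e_m)$ consist of independent uniform \emph{tags} in $[0,1]$, and let $U:=\{e_1,\dots,e_{m_0}\}$. Identify a stream $S$ with its set of elements. Let $t(S)$ count the tags $e_{m_0+1},\dots,e_m$ that occur in $S$. With $R:=2m^{1/4}$, define
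\[
\phi_U(S):=\clip\Big(1-\frac{m_0-|S\cap U|}{R}\Big),\qquad F^x(S):=\phi_U(S)\,x_{t(S)} .
\]
The statistic $F^x$ is monotone with range in $[0,M]$. Inserting a tag from $U$ raises it by at most $M'/R\le\Delta/2$, and any other insertion raises it by at most $\Delta$. The algorithm $\cT(x)$ draws $D$, runs $\cW$ on it, answers calls using $F^x$, and lets $y_t$ be the release at time $m_0+t$. Since $F^x_{m_0+t}(D)=x_t$, the first property holds.

Almost surely, no call contains a tag that $\cW$ has not yet read. To see this, consider the modified run in which the answers disregard unread tags. The finitely many elements submitted in that run are independent of the tags unread at the time, so they miss those tags almost surely, and then the two runs coincide. We implement $\cT$ by the modified run. It needs only $x_0,\dots,x_t$ to produce $y_t$, so it is online.

For the second property, first let $k=1$, and put $r:=2c+2$. Choose a uniformly random $r$-subset $V$ of $U$ and a set $V'$ of $r$ fresh tags. Obtain $D'$ from $D$ by replacing the tags of $V$ with those of $V'$. With $\phi:=\phi_{U\cup V'}(S)$ and $t:=t(S)$, define
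\[
\big(F(S),\cA(S)\big):=
\begin{cases}
\big(\phi x'_t,\ \phi x'_t\big)&\text{if }S\cap V=\emptyset,\\
\big(\phi\min\{x_t,x'_t+\Delta/2\},\ \phi x_t\big)&\text{otherwise.}
\end{cases}
\]
This $F$ is monotone with range in $[0,M]$. An insertion that changes $t$ raises it by at most $\Delta$. Any other insertion contributes at most $\Delta/2$ through $\phi$ and at most $\Delta/2$ through a change of case. Also $F\le\cA\le(1+\tau)F+\kappa$, because $x'\preceq_1x$. So $\cW$ is private with this base algorithm, for each fixed choice of $D,V,V'$.

On $D'$, the tags of $V$ are never read, so almost surely no call contains one. The releases at times $m_0+1,\dots,m$ are therefore distributed as $\cT(x')$.

On $D$, almost surely no call contains a tag of $V'$. The run then agrees with that of $\cT(x)$ unless the latter makes a call $S$ with $\phi_U(S)>0$ and $S\cap V=\emptyset$. A call with $\phi_U(S)>0$ omits fewer than $R$ tags of $U$. Conditionally on the entire run of $\cT(x)$, the set $V$ is still uniform. Hence the conditional probability of a disagreement is at most
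\[
m^c(R/m_0)^r\le m^{c-r/2}=1/m\le1-e^{-\eps}.
\]
Thus the releases on $D$ lie in $\cE$ with probability at least $e^{-\eps}\Pr[\cT(x)\in\cE]$.

With $d:=\delta/(e^\eps-1)\le\delta/\eps$, the privacy inequality $p\le e^\eps p'+\delta$ reads $p+d\le e^\eps(p'+d)$. The streams $D$ and $D'$ are joined by $2r$ neighboring steps, and $G=2r+1$. Averaging over $D,V,V'$ gives
\[
\Pr[\cT(x)\in\cE]+d\le e^{G\eps}\big(\Pr[\cT(x')\in\cE]+d\big).
\]
For general $k$, apply this along the profiles $x'+\frac ik(x-x')$ for $i=0,\dots,k$. Consecutive ones are related by $\preceq_1$.
\end{proof}

\subsection{Fingerprinting a Stopping Time}
Fix integers $H\ge L\ge1$, and put $\theta:=L/(24H)$ and $T:=15\cdot5^L$. Draw the following independently:
\begin{itemize}
\item increments $g_1,\dots,g_L$ with $\Pr[g_j=i]=\theta(1-\theta)^i$ for $i\ge0$;
\item uniform bits $\sigma_1,\dots,\sigma_L\in\{0,1\}$;
\item durations $d_0,\dots,d_L$ with $\Pr[d_j=i]=p_j(1-p_j)^{i-1}$ for $i\ge1$, where $p_j:=5^{j-L}$.
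\end{itemize}
Let $a_0=a'_0=0$, and define
\[
a'_j:=a'_{j-1}+g_j,\qquad a_j:=\max\{a_{j-1},\,a'_j+\sigma_j\}.
\]
Divide time into consecutive stages $0,\dots,L$, where stage $j$ lasts $d_j$ steps. During stage $j$ put $X_t:=\min\{a_j,H\}$ and $X'_t:=\min\{a'_j,H\}$, and keep the final values after stage $L$. Both sequences are nondecreasing, $X'\le X\le X'+1$, and $X'$ does not depend on $\sigma$.

A \emph{stopping rule} reads $X_1,\dots,X_T$ online, using independent coins, and stops at most once. It \emph{succeeds} if it does not stop while $X_t=0$, and it has stopped by every time $t\le T$ with $X_t=H$. Let $J$ be the stage in which it stops, with $J=\infty$ if there is none. Its \emph{score} is $2\sigma_J-1$ if $1\le J\le L$, and $0$ otherwise.

\begin{lemma}[Fingerprinting lemma]\label{lem:fp}
A stopping rule that succeeds with probability at least $2/3$ has expected score at least $L/(192H)$.
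\end{lemma}
\begin{proof}
The expected total duration is below $T/12$, so the stages overrun $T$ with probability at most $1/12$. The variable $a'_L$ counts the failures before the $L$th success in trials of success probability $\theta$. If $a'_L<H$, then the first $2H$ trials contain at least $L$ successes, which has probability at most $2H\theta/L=1/12$. Outside these two events, success implies $1\le J\le L$. Hence
\begin{equation}\label{eq:stops}
\Pr[1\le J\le L]\ge1/2 .
\end{equation}

Fix $1\le j\le L$ and let $u_j:=g_j+\sigma_j$. Then $a_j=\max\{a_{j-1},a'_{j-1}+u_j\}$. Because the rule is online, the event $J=j$ depends on $(g_j,\sigma_j)$ only through $u_j$. By Bayes' rule, $\E[2\sigma_j-1\mid u_j]$ equals $\theta/(2-\theta)$ if $u_j\ge1$ and equals $-1$ if $u_j=0$. Since $\Pr[u_j=0]=\theta/2$, we obtain
\begin{equation}\label{eq:identity}
\E\big[(2\sigma_j-1)\mathbf 1_{J=j}\big]=\frac{\theta}{2-\theta}\Big(\Pr[J=j]-\Pr[J=j\mid u_j=0]\Big).
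\end{equation}

We claim that
\begin{equation}\label{eq:hidden}
\Pr[J=j\mid u_j=0]\le\tfrac14\Pr[J=j-1].
\end{equation}
Condition on the coins of the rule, on $d_0,\dots,d_{j-2}$, and on $(g_i,\sigma_i)_{i<j}$. These are independent of $u_j,d_{j-1},d_j$. If $u_j=0$, then $a_j=a_{j-1}$. So consider the input that keeps the value of stage $j-1$ forever. If on this input the rule stops before that stage begins, or never stops, then both sides of \eqref{eq:hidden} vanish. Otherwise it stops at the $s$th step counted from the start of that stage, for some fixed $s\ge1$.

Write $p:=p_{j-1}$, so that $p_j=5p$. The event $J=j-1$ is the event $d_{j-1}\ge s$, which has probability $(1-p)^{s-1}$. Given $u_j=0$, the event $J=j$ is the event $d_{j-1}<s\le d_{j-1}+d_j$, which has probability
\[
\sum_{i=1}^{s-1}p(1-p)^{i-1}(1-5p)^{s-i-1}=\frac{(1-p)^{s-1}-(1-5p)^{s-1}}4 .
\]
This proves \eqref{eq:hidden}. Summing \eqref{eq:identity} over $j$ and using \eqref{eq:stops} and \eqref{eq:hidden}, the expected score is at least $\frac\theta2\big(\frac12-\frac14\big)=L/(192H)$.
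\end{proof}

\subsection{Proof of the Lower Bound}
We place an independent copy of this construction in each gap of a ladder.

\begin{lemma}[Ladder bound]\label{lem:ladder}
There is a constant $n_0=n_0(c)$ with the following property. Let $n_0\le n\le N$ and $0\le b_0<\dots<b_n\le M'$. Suppose that
\[
2\rho+\gamma(b_{i-1}+b_i)<b_i-b_{i-1}\le W\big(\Delta/2+\kappa+\tau b_{i-1}\big)\qquad\text{for }i=1,\dots,n .
\]
Then $W=\Omega(\Lambda(n))$.
\end{lemma}
\begin{proof}
Set
\[
\lambda:=\min\Big\{\frac n{800^2},\frac12\log\frac1\delta\Big\},\quad
k:=\Big\lfloor\frac{\lambda}{G\eps}\Big\rfloor,\quad
L:=\Big\lfloor\log_5\frac{\sqrt m}{60}\Big\rfloor,\quad
H:=L\Big\lfloor\frac{\sqrt{n/\lambda}}{800}\Big\rfloor .
\]
Since $\delta\le\eps^2/n$, a large $n_0$ ensures $\lambda\ge G$ and $k\ge1$. We also have $H\ge L\ge1$ and $e^\lambda\delta/\eps\le\sqrt\delta/\eps\le n^{-1/2}$. We first prove that $W>kH$. Suppose instead that $W\le kH$.

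\emph{The profiles.} Draw independent copies $(X^{(i)},X'^{(i)})$ for $i=1,\dots,n$, and let $B:=\lceil m^{1/4}\rceil$. Define $x$ at the grid times by
\[
x_{((i-1)T+t)B}:=b_{i-1}+(b_i-b_{i-1})X^{(i)}_t/H\qquad(1\le i\le n,\ 1\le t\le T).
\]
Put $x_0:=0$, interpolate linearly, and keep $x$ constant after the last grid time. The grid fits, since $nTB\le m^{1/4}\cdot\frac{\sqrt m}4\cdot2m^{1/4}=m/2$. The increments are at most $M'/B\le\Delta$, so $x$ is a profile. Define $x'$ in the same way from the $X'^{(i)}$. The inequalities defining $x'\preceq_kx$ hold at the grid times because $W\le kH$. They are affine, so they hold at all times.

\emph{The score is large on $x$.} In the $i$th block of $T$ grid times, stop when the output of $\cT(x)$ first exceeds $(1+\gamma)b_{i-1}+\rho$. The profile up to a grid time is determined by the grid values up to that time. So this is a stopping rule for $X^{(i)}$, whose coins include the earlier copies. It succeeds whenever $\cT$ is accurate, since $(1-\gamma)b_i-\rho>(1+\gamma)b_{i-1}+\rho$. By Lemma~\ref{lem:fp}, the sum $Z$ of the $n$ scores satisfies
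\[
\E Z\ge\frac{nL}{192H}.
\]

\emph{The score is small on $x'$.} Compute $Z'$ in the same way from the outputs of $\cT(x')$, with the same durations and bits. Those outputs and the durations are jointly independent of the bits. Given them, $Z'$ is a sum of at most $n$ independent uniform signs, so $\Pr[Z'>z]\le e^{-z^2/(2n)}$ for $z\ge0$. Apply Lemma~\ref{lem:reduction} for each fixed draw of the increments, bits, and durations, and then average. This gives
\[
\Pr[Z>z]\le e^{\lambda-z^2/(2n)}+n^{-1/2}.
\]
Integrate over $0\le z\le n$, using the trivial bound $1$ for $z\le\sqrt{2n\lambda}$. We get
\[
\E Z\le\sqrt{2n\lambda}+\sqrt{n/(2\lambda)}+\sqrt n\le4\sqrt{n\lambda}.
\]
The two bounds on $\E Z$ imply $H\ge L\sqrt{n/\lambda}/768$, contrary to the choice of $H$. Hence
\[
W>kH\ge\frac{L\sqrt{n\lambda}}{3200\,G\eps}=\Omega\Big(\frac{\Phi(n)\log(8m)}\eps\Big).
\]

\emph{The confidence term.} It remains to prove $W=\Omega(\eps^{-1}\log\frac2\beta)$. By the last display we may assume $\beta\le1/256$. Let $x'$ and $x$ rise linearly from $0$ to $b_0$ and $b_1$, respectively, in $B$ steps, and then stay constant. Then $x'\preceq_{\lceil W\rceil}x$. Applying Lemma~\ref{lem:reduction} to the event $y_B>(1+\gamma)b_0+\rho$ gives
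\[
\tfrac12\le1-\beta\le e^{G\lceil W\rceil\eps}(\beta+\delta/\eps)\le2\sqrt\beta\,e^{G\lceil W\rceil\eps},
\]
where we used $\delta/\eps\le\sqrt\delta\le\sqrt\beta$. Thus $G\lceil W\rceil\eps\ge\frac14\log\frac1\beta$. Finally, $\lceil W\rceil\le2W$ because $W>kH\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the additive error, take $n:=\lfloor1/(5\gamma)\rfloor$ and $b_i:=5\rho i$. Then $b_n\le\rho/\gamma\le M'$ and $2\rho+\gamma(b_{i-1}+b_i)\le4\rho$. For small $\gamma_0$ we have $n_0\le n\le N$, so Lemma~\ref{lem:ladder} applies with $W=10\rho/(\Delta+\kappa)$. Changing $n$ by a constant factor changes $\Lambda(n)$ by at most that factor. Hence $\rho=\Omega\big((\Delta+\kappa)\Lambda(1/\gamma)\big)$.

For the base accuracy, assume $\tau>0$ and take
\[
b_i:=\frac\rho\gamma(1+5\gamma)^i,\qquad n:=\Big\lfloor\log_{1+5\gamma}\frac{\gamma M'}\rho\Big\rfloor\le N .
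\]
Then $2\rho+\gamma(b_{i-1}+b_i)\le(4+5\gamma)\gamma b_{i-1}<5\gamma b_{i-1}=b_i-b_{i-1}$, and we may take $W=5\gamma/\tau$. Since $\gamma M'/\rho\ge2$, we have $n\ge n_0$ for small $\gamma_0$. Moreover $n=\Omega(N)$. This is immediate if $M'=M$, and otherwise $\gamma M'/\rho\ge m^{1/8}$ while $\gamma M/\rho\le m^c$. Lemma~\ref{lem:ladder} now gives $\gamma/\tau=\Omega(\Lambda(N))$.
\end{proof}

\section{Applications}\label{sec:apps}
We consider the three main examples of \cite{GTZ26}, over a universe of size $\operatorname{poly}(m)$. The number of distinct elements, the $L_p$ norm of the frequency vector for $p\ge1$, and the length of a longest increasing subsequence are all monotone. Each has sensitivity $1$ and range $[0,m]$.

Distinct elements \cite{Bla20} and $L_p$ norms for fixed $p\in[1,2]$ \cite{BDN17} have $(\tau,0,\delta_\cA)$-continually accurate algorithms with space $\tau^{-2}\log(2/\delta_\cA)\operatorname{polylog}(m/\tau)$. Longest increasing subsequence has a deterministic one with space $\widetilde O(\sqrt{m/\tau})$ \cite{GJKK07}.

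\begin{corollary}
Let $\gamma,\eps,\beta,\delta$ be as in Theorem~\ref{thm:upper}. Each of these statistics has an $(\eps,\delta)$-differentially private and $(\gamma,\rho,\beta)$-continually accurate algorithm for adaptively chosen streams, with
\[
\rho=O\bigg(\frac{\log(m+1)}{\eps}\min\Big\{\frac1\gamma,\sqrt{\frac{\log(2/\delta)}\gamma}\Big\}+\frac1\eps\log\frac2\beta\bigg)
\]
and with the space given in Table~\ref{tab:apps}.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $\Delta=1$, $\kappa=0$, and $M=m$, so that $N=O(\gamma^{-1}\log(m+1))$. If $\delta>0$, then $1/\tau=\widetilde O(\eps^{-1}\gamma^{-3/2})$. If $\delta=0$, then $1/\tau=\widetilde O(\eps^{-1}\gamma^{-2})$ and $\log(1/\delta_\cA)=\widetilde O(1/\gamma)$. Substitute these into the base bounds.
\end{proof}

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Space up to polylogarithmic factors.}\label{tab:apps}
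\begin{tabular}{llll}
\toprule
Statistic & Privacy & \cite{GTZ26} & This work\\
\midrule
Distinct elements, $L_p$ norm & $\delta>0$ & $\eps^{-2}\gamma^{-4}$ & $\eps^{-2}\gamma^{-3}$\\
 & $\delta=0$ & $\eps^{-2}\gamma^{-7}$ & $\eps^{-2}\gamma^{-5}$\\
Longest increasing subsequence & $\delta>0$ & $\sqrt{m/\eps}\,\gamma^{-1}$ & $\sqrt{m/\eps}\,\gamma^{-3/4}$\\
 & $\delta=0$ & $\sqrt{m/\eps}\,\gamma^{-1}$ & $\sqrt{m/\eps}\,\gamma^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

The last row uses the observation in \cite{GTZ26} that a deterministic base algorithm needs no conversion to pure privacy. Specialized algorithms can use less space. For example, the private $F_2$ algorithm of \cite{ACS26} uses $\operatorname{polylog}(m)/\gamma^2$ space on streams fixed in advance. By Theorem~\ref{thm:lower}, no general transformation with polynomially many calls can derive such a bound from a base algorithm whose space grows as $1/\tau^2$.

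\appendix
\section{Approximate DP to Pure DP}\label{app:pure}
We finish the proof of Theorem~\ref{thm:upper} for $\delta=0$, using the mixing argument of \cite{BGMZ23,GTZ26}. In our analysis $\delta_\cA$ affects neither $\rho$ nor $\tau$, so making it tiny costs no accuracy.

There are $\Gamma:=\binom{m+N}{N}$ nondecreasing sequences of length $m$ over $\{T_0,\dots,T_N\}$, and every transcript is one of them. Run \textsc{PrivateLadder} with $\delta=0$ and $\delta_\cA=\eps\beta/(44\Gamma)$. By Theorem~\ref{thm:main} and $(1+e)e\le11$, its laws $P^0,P^1$ against a deterministic adversary satisfy
\[
P^0(y)\le e^\eps P^1(y)+\frac{\eps\beta}{4\Gamma}\qquad\text{for every transcript }y,
\]
and the same holds with the bits exchanged.

With probability $p:=\beta/4$, decided at the start, ignore the stream and release a uniformly random one of the $\Gamma$ sequences. This takes $O(1)$ words: when $a$ outputs and $l$ levels remain, move up one level with probability $l/(a+l)$, and otherwise output the current threshold. For every $y$,
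\[
(1-p)P^0(y)+\frac p\Gamma\le(1-p)e^\eps P^1(y)+(1+\eps)\frac p\Gamma\le e^\eps\Big((1-p)P^1(y)+\frac p\Gamma\Big).
\]
The mixture is therefore $\eps$-differentially private. It is inaccurate with probability at most $\beta/4+\beta/2+e\delta_\cA\le\beta$. \qed

\end{document}
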